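\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\KG}{K45(\mathbf{G})}
\newcommand{\KDG}{KD45(\mathbf{G})}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sp}{\mathit{Sp}}
\newcommand{\val}[1]{\|#1\|}
\newenvironment{proof2}{\trivlist\item[\hskip\labelsep{\it Proof:\/}]\ignorespaces}
  {\hfill$\blacksquare$\endtrivlist}

\begin{document}

\title{The modal G\"odel logics of possibility distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask which modal formulas are valid for a given possibility distribution, or
for a given non-empty class of them, when formulas take values in the standard
G\"odel algebra $[0,1]$. We prove that the resulting logic is always finitely
axiomatizable and coNP-complete, and we determine exactly when two classes have
the same logic. The same holds for all non-empty classes of transitive and
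euclidean $[0,1]$-valued Kripke frames. Hence $\KG$ has only countably many
Kripke complete extensions, although $\KDG$ already has continuum many normal
extensions.
\end{abstract}

\section{Introduction}

In {\em possibilistic logic} \cite{DLP} the beliefs of an agent are given by a
possibility distribution $\pi: W\to[0,1]$, which grades the plausibility of the
worlds in $W$. It is {\em normalized} if $\sup\pi=1$. When propositions are
evaluated in G\"odel logic, $\pi$ interprets two modal operators:
\[
\val{\Box\varphi}=\inf_{w\in W}\{\pi(w)\Rightarrow e(w,\varphi)\},\qquad
\val{\Diamond\varphi}=\sup_{w\in W}\min(\pi(w),e(w,\varphi)).
\]
Here $x\Rightarrow y$ is $1$ if $x\le y$, and $y$ otherwise. Bou, Esteva, Godo
and Rodr\'iguez \cite{BEGR} identified the formulas valid for {\em all}
normalized distributions as the theorems of $\KDG$. Rodr\'iguez, Tuyt, Esteva and
Godo \cite{RTEG} corrected the proof and showed that without normalization one
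obtains $\KG$.

An agent, however, has one particular distribution, and an application usually
admits only distributions of a particular kind. What is the logic of a
{\em given} distribution, or of a given class of distributions? And how much of
the distribution does this logic remember?

In the classical case a distribution is just a set of worlds, and formulas can do
little more than bound its size. Every consistent normal extension of $K45$, and
even of $K5$, is Kripke complete, finitely axiomatizable \cite{Nagle,NT} and
coNP-complete \cite{HR}. Over G\"odel logic, formulas are also sensitive to the
order in which the degrees occur and to the way they accumulate. For instance, we
will see that the distributions $n\mapsto 1/n$ and $n\mapsto 1-1/n$ have
incomparable logics.

In this paper we answer both questions, always for truth values in the standard
G\"odel algebra $[0,1]$. Let $\cK$ be any non-empty class of possibility
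distributions, normalized or not, or more generally of transitive and euclidean
$[0,1]$-valued Kripke frames. We prove that:
\begin{itemize}
\item the logic of $\cK$ is finitely axiomatizable (Theorem~\ref{axiom});
\item it is coNP-complete (Theorem~\ref{conp});
\item it determines, and is determined by, a set of finite words read off from
the distributions, which we call the spectrum of $\cK$ (Theorem~\ref{classif}).
\end{itemize}
As applications we axiomatize the finite frames and find all the normalized
distributions whose logic is exactly $\KDG$. Unlike in the classical case, the
restriction to logics of frames is essential: $\KDG$ has continuum many normal
extensions (Proposition~\ref{continuum}).

To our knowledge, earlier results concern particular classes of frames. Besides
those of \cite{BEGR,RTEG}, axiomatizations are known for crisp universal frames
and their witnessed models \cite{Hajek}, and for the corresponding algebras of
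bounded width or height \cite{CCDR}. The crisp and the many-valued versions of
$S5$ are coNP-complete \cite{CMRR,CMRT}. Witnessed models over arbitrary frames
are treated by a refutation calculus in \cite{FFGR}. Our certificates refine the
finite models of \cite{CMRR,CMRT}, in which modal formulas take values in a
prescribed finite set. Forbidding patterns by formulas and then applying a
well-quasi-order is a classical method, used by Fine for the extensions of $S4.3$
\cite{Fine}. In first-order G\"odel logic, where it is the set of truth values
that varies, well-quasi-orders were used in \cite{BGP} to show that there are only
countably many logics. The main additional work here is to show that finitely many
formulas {\em derive} the whole logic, since defining the right frames is not
enough.

In the next section we reduce relational frames to distributions with a
distinguished world. We then describe the properties of distributions that
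formulas can express, and prove the main theorems. We end with applications and
some open questions. The longer technical proofs are in an appendix.

\section{G\"odel Kripke frames and pointed frames}

Formulas are built from variables with $\wedge,\vee,\to,\bot,\Box,\Diamond$. The
symbols $\top,\neg,\leftrightarrow$ are the usual abbreviations.

\begin{definition}
A {\em G\"odel Kripke frame} is a pair $\langle W,R\rangle$ with
$W\neq\emptyset$ and $R:W\times W\to[0,1]$. An evaluation gives a value
$e(w,p)\in[0,1]$ to each variable at each world. It is extended by reading
$\wedge,\vee,\to,\bot$ as $\min,\max,\Rightarrow,0$, and by
\begin{align*}
e(w,\Box\varphi)&=\inf_{w'}\{R(w,w')\Rightarrow e(w',\varphi)\},\\
e(w,\Diamond\varphi)&=\sup_{w'}\min(R(w,w'),e(w',\varphi)).
\end{align*}
A formula is {\em valid} in the frame if it has value $1$ at all worlds under all
evaluations. The frame is {\em transitive} if always
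$\min(R(w,w'),R(w',w''))\le R(w,w'')$, {\em euclidean} if always
$\min(R(w,w'),R(w,w''))\le R(w',w'')$, and {\em serial} if always
$\sup_{w'}R(w,w')=1$.
\end{definition}

The logic $K(\mathbf G)$ of Caicedo and Rodr\'iguez \cite{CR} extends G\"odel
logic with the axioms
\[
\begin{array}{l@{\qquad}l}
\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi) &
\Diamond(\varphi\vee\psi)\to(\Diamond\varphi\vee\Diamond\psi)\\
\Diamond(\varphi\to\psi)\to(\Box\varphi\to\Diamond\psi) &
(\Diamond\varphi\to\Box\psi)\to\Box(\varphi\to\psi)\\
\neg\Diamond\bot &
\end{array}
\]
and the rules $\varphi\,/\,\Box\varphi$ and
$\varphi\to\psi\,/\,\Diamond\varphi\to\Diamond\psi$.\footnote{The axiom
$\neg\Diamond\bot$ is not printed in the list in \cite{BEGR}, but it belongs to
the system of \cite{CR} and is needed.} The logic $\KG$ adds
\[
\Box\varphi\to\Box\Box\varphi,\quad \Diamond\Diamond\varphi\to\Diamond\varphi,
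\quad \Diamond\Box\varphi\to\Box\varphi,\quad
\Diamond\varphi\to\Box\Diamond\varphi,
\]
and $\KDG$ further adds $\Diamond\top$. A {\em normal extension} of one of these
logics is a superset of its theorems closed under substitution, modus ponens and
the two rules. It is {\em Kripke complete} if it is the set of formulas valid in
some class of G\"odel Kripke frames. A frame validating $\KG$ is transitive and
euclidean: in $\Diamond\Diamond p\to\Diamond p$ and
$\Diamond p\to\Box\Diamond p$, let $p$ be the characteristic function of $\{w''\}$.

We identify a distribution $\pi$ on $W$ with the frame given by
$R(w,w')=\pi(w')$. There the value of a formula $\theta$ beginning with a modal
operator is the same at all worlds. We write $\val\theta$ for the value of any
formula with this property. We will use the following result.

\begin{proposition}[\cite{BEGR,RTEG}]\label{base}
The theorems of $\KG$ are the formulas valid for all possibility distributions.
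The theorems of $\KDG$ are those valid for all normalized ones.
\end{proposition}

\begin{definition}
A {\em pointed frame} is a triple $F=\langle W,\pi,o\rangle$ with
$\pi:W\to[0,1]$ and $o\in W$. A {\em pointed model} is a pointed frame with an
evaluation. A formula $\varphi$ is {\em valid} in $F$ if $e(o,\varphi)=1$ for every
evaluation $e$. For a class $\cK$ of pointed frames, $L(\cK)$ is the set of
formulas valid in all its members.
\end{definition}

The next lemma is close to the treatment of many-valued equivalence relations in
\cite{CMRT}.

\begin{lemma}\label{pointed}
A formula is valid in a transitive and euclidean frame $\langle W,R\rangle$ iff
it is valid in $\langle W,R(o,\cdot),o\rangle$ for every $o\in W$.
\end{lemma}

\begin{proof2}
Write $x\equiv_t y$ for $\min(x,t)=\min(y,t)$. This relation is compatible with
the G\"odel operations and with infima and suprema. Fix $o$ and put
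$\pi=R(o,\cdot)$. The two frame conditions give
$R(w,w')\equiv_{\pi(w)}\pi(w')$. Let $e_R$ and $e_\pi$ be the extensions of one
evaluation by means of $R$ and of $\pi$. We show by induction that
$e_R(w,\varphi)\equiv_{\pi(w)}e_\pi(w,\varphi)$ for all $w$, with equality at $o$.

Only the modal steps need an argument. The values $t\Rightarrow x$ and $\min(t,x)$
depend only on the $\equiv_t$-class of $x$. So the induction hypothesis gives
\[
e_R(o,\Box\psi)=\inf_{w'}\{\pi(w')\Rightarrow e_R(w',\psi)\}=e_\pi(w,\Box\psi)
\]
for every $w$. Replacing $\pi(w')$ by $R(w,w')$ turns the middle term into
$e_R(w,\Box\psi)$ and preserves its $\equiv_{\pi(w)}$-class. The case of
$\Diamond$ is the same.
\end{proof2}

From now on $\cK$ is a non-empty class of pointed frames. A class of transitive
and euclidean frames, and in particular a class of distributions, is identified
with the class of pointed frames given by Lemma~\ref{pointed}.

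For $0<t\le1$ the map $\tau_t(x)=\min(x,t)/t$ preserves the G\"odel operations,
infima and suprema. Composing $\pi$, and $e$ if present, with $\tau_t$ gives the
{\em truncation} of a pointed frame or model at $t$. In the truncated model
$\varphi$ has value $\tau_t(e(w,\varphi))$ at $w$. Since $\tau_t$ is onto, a formula
valid in a pointed frame is valid in its truncations.

A {\em test} is a finite set $T$ of formal inequalities $\xi\le\zeta$ and
$\xi<\zeta$ between formulas. A pointed model {\em passes} $T$ if all of them hold
between the values at $o$. Put
\[
\chi_T\ =\ \bigwedge_{(\xi\le\zeta)\in T}(\xi\to\zeta)\ \to
\bigvee_{(\xi<\zeta)\in T}(\zeta\to\xi).
\]

\begin{lemma}\label{tests}
\begin{itemize}
\item[i)] If a pointed model passes $T$, then $e(o,\chi_T)<1$. Conversely, if
$e(o,\chi_T)<1$ and $t$ is the value at $o$ of the antecedent of $\chi_T$, then the
truncation at $t$ passes $T$.
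\item[ii)] Let $\Psi$ be a finite set of formulas. Suppose that $e(o,\varphi)=1$ in
every pointed model in which all members of $\Psi$ have value $1$ at $o$. Then
$\bigwedge\Psi\to\varphi$ is a theorem of $\KG$. The same holds for normalized
models and $\KDG$.
\end{itemize}
\end{lemma}

\begin{proof2}
The first assertion is immediate. If an implication has value less than $1$, then
its antecedent has a value $t$ greater than that of its consequent. After
truncation at $t$, the antecedent has value $1$ and the consequent does not. This
proves the converse in i). Together with Proposition~\ref{base} it proves ii), since
truncation preserves normalization.
\end{proof2}

\section{More about possibility distributions}

Let $F=\langle W,\pi,o\rangle$. We say that a world $w$ lies in an interval if
$\pi(w)$ does, and that the interval is {\em crowded} if infinitely many worlds
lie in it. Give weight $1$ to $o$ and weight $2$ to every other world. Define
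$\mu(0)=0$ and, for $t>0$,
\[
\mu(t)=\min_{0\le s<t}\ (\mbox{total weight of the worlds lying in }(s,t])
\ \in\ \mathbb N\cup\{\infty\}.
\]
If $\mu(t)=\infty$, there is a sequence of distinct worlds whose degrees are at
most $t$ and tend to $t$. If $t>0$ and $\mu(t)$ is finite, it is the total weight
of $\pi^{-1}(t)$. In that case $\mu(t)\ge2k-1$ says that at least $k$ worlds have
degree $t$, and $\mu(t)\ge 2k$ says that at least $k$ worlds other than $o$ do.

We also use five {\em labels}, each of which is true or false at a point $t$:
\[
\mathsf H:\ \sup\pi\le t,\quad \mathsf O:\ \pi(o)\le t,\quad
\mathsf O':\ \pi(o)<t,\quad \mathsf Z:\ t=0,\quad \mathsf E:\ t=1 .
\]
Let $\Sigma$ consist of a symbol $\#$ and all pairs $(b,X)$, where
$b\in\mathbb N$ and $X$ is a set of labels. Pairs are ordered componentwise, and
$\#$ is comparable only with itself. A word over $\Sigma$ {\em embeds} in another if
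it is letter by letter below a subsequence of it. A {\em scale} is a sequence
$0=c_0<c_1<\dots<c_m=1$.

\begin{definition}
A {\em description} of $F$ on the scale $c_0,\dots,c_m$ is a word
\begin{equation}\label{shape}
(b_0,X_0)\,x_1\,(b_1,X_1)\,\cdots\,x_m\,(b_m,X_m),
\qquad \mathsf Z\in X_0,\ \mathsf E\in X_m,
\end{equation}
where each $x_i$ is $\#$ or empty, such that $b_i\le\mu(c_i)$, the labels in $X_i$
are true at $c_i$, and $(c_{i-1},c_i]$ is crowded whenever $x_i=\#$. The
{\em spectrum} $\Sp(\cK)$ is the set of words that embed in a description of a
truncation of a member of $\cK$.
\end{definition}

A word of the form (\ref{shape}) that embeds in a description of $F$ is itself a
description of $F$, on a subscale.

Spectra will classify the logics. For axiomatization we also need disjunctive
conditions, because a supremum can be reached either by one world of exactly the
right degree or by infinitely many worlds of higher degree.

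\begin{definition}
A {\em diagram} $D$ of length $m\ge1$ is a finite set of {\em clauses} of the
following forms, with indices $i,j\in\{0,\dots,m\}$. Each clause expresses a
condition on a pointed frame and a scale $c_0,\dots,c_m$:
\begin{itemize}
\item $(i,\lambda)$, with $\lambda\in\{\mathsf H,\mathsf O,\mathsf O'\}$:
the label $\lambda$ is true at $c_i$;
\item $(i,\omega,j)$, with $i<j$: the interval $(c_i,c_j]$ is crowded;
\item $(i,b,j)$, with $1\le i\le j$ and $b$ a positive integer:
$(c_i,c_j]$ is crowded or $\mu(c_i)\ge b$.
\end{itemize}
We call $\omega$ or $b$ the {\em weight} of the clause. A pointed frame
{\em realizes} $D$ if all the clauses hold on some scale. We say that $D$ is
{\em $\cK$-realizable} if a truncation of a member of $\cK$ realizes it.
\end{definition}

Suppose that $F$ realizes $D$ on a scale, and let $n$ bound the finite weights of
$D$. The {\em full description} on this scale has $b_i=\min(\mu(c_i),n)$, all true
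labels, and $\#$ wherever permitted. Every pointed frame with this description
realizes $D$.

Next we express diagrams by tests. Put $\gamma_0=\bot$, $\gamma_m=\top$ and
$\gamma_i=\Diamond r_i$ for $0<i<m$, where the $r_i$ are distinct variables. The
test $T_D$ contains $\gamma_{i-1}<\gamma_i$ for $1\le i\le m$. For each clause it
also contains the following inequalities, with fresh variables $p,d,q_s$:
\[
\begin{array}{l@{\quad}l@{\quad}l}
(i,\mathsf H): & & \Diamond\top\le\gamma_i\\
(i,\mathsf O): & & \top\le\Box p,\quad p\le\gamma_i\\
(i,\mathsf O'): & & \top\le\Box p,\quad p<\gamma_i\\[3pt]
(i,\omega,j): & (L1) & \gamma_i\le\Box p,\quad \Box p\le\gamma_i\\
 & (L2) & \top\le\Box((p\to\gamma_i)\to\gamma_i)\\
 & (L3) & \top\le\Box(p\vee\gamma_j)\\[3pt]
(i,b,j): & (U1) & \Diamond d<\gamma_i,\quad \gamma_i\le\Diamond q_s,\quad
   \Diamond(q_s\wedge q_{s'})\le\Diamond d\ \mbox{ for }s'\ne s\\
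 & (U2) & \top\le\Box((\gamma_i\to q_s)\to\gamma_i)\\
 & (U3) & \top\le\Box((q_s\to\Diamond d)\vee\gamma_j)\\
 & (U4) & q_s<\gamma_i\quad\mbox{(only if $b$ is even).}
\end{array}
\]
Here $s,s'$ range over $1,\dots,\lceil b/2\rceil$. We write $\chi_D$ for
$\chi_{T_D}$. When the values $c_i=\val{\gamma_i}$ form a scale and
$\val{\Diamond d}<c_i$, a direct computation shows that four of these inequalities
amount to the following statements about all worlds $w$:
\[
\begin{array}{l@{\quad}l}
(L2) & e(w,p)\le c_i\ \mbox{ implies }\ \pi(w)\le c_i,\\
(L3) & e(w,p)<\pi(w)\ \mbox{ implies }\ \pi(w)\le c_j,\\
(U2) & e(w,q_s)\ge c_i\ \mbox{ implies }\ \pi(w)\le c_i,\\
(U3) & e(w,q_s)>\val{\Diamond d}\ \mbox{ implies }\ \pi(w)\le c_j.
\end{array}
\]

\begin{lemma}\label{express}
\begin{itemize}
\item[i)] If a pointed model passes $T_D$, then its frame realizes $D$. Hence
$\chi_D\in L(\cK)$ whenever $D$ is not $\cK$-realizable.
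\item[ii)] If $F$ realizes $D$ on a scale with $c_{m-1}\le\sup\pi$, then $\chi_D$
is not valid in $F$.
\end{itemize}
\end{lemma}

\begin{proof2} See Appendix. \end{proof2}

A {\em reduct} of $D$ is obtained by deleting clauses, replacing finite weights by
smaller odd ones, and deleting indices other than $0$ and $m$ that occur in no
remaining clause (renumbering the others). Up to a renaming of variables, the
inequalities in the test of a reduct either belong to $T_D$ or follow from
$\gamma_0<\dots<\gamma_m$. We close the section by showing that unrealizability
always has a reason of bounded size.

\begin{lemma}\label{obstruction}
For every $\cK$ there is a finite set $\mathcal D$ of diagrams, none of them
$\cK$-realizable, such that every diagram that is not $\cK$-realizable has a reduct
in $\mathcal D$. Moreover, for fixed $\cK$, the $\cK$-realizability of $D$ is
decidable in time polynomial in the length of $D$ and the size of its list of
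clauses.
\end{lemma}

\begin{proof2} See Appendix. \end{proof2}

\section{Possibilistic frames and finite axiomatizability}

Fix a formula $\varphi$. Let $\Theta$ consist of $\Diamond\top$ and the
subformulas of $\varphi$ beginning with a modal operator. By a {\em valuation} we
mean a propositional G\"odel valuation whose atoms are the variables of $\varphi$
and the members of $\Theta$. Put
\[
\alpha=\bigwedge_{\Box\psi\in\Theta}(\Box\psi\to\psi)\ \wedge
\bigwedge_{\Diamond\psi\in\Theta}(\psi\to\Diamond\psi).
\]
In every pointed model, $\pi(w)\le e(w,\alpha)$ for all $w$. Essentially this
expression defines the canonical distribution in \cite{BEGR}. Here the
distribution is given, and $\alpha$ tells us which valuations a world may carry.

\begin{definition}\label{cert}
A {\em certificate} for $\varphi$ of length $m$ consists of a scale
$c_0,\dots,c_m$, a point $\bar\theta$ of the scale for each $\theta\in\Theta$, and
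the data below. All the valuations in it must send each $\theta$ to $\bar\theta$.
\begin{itemize}
\item Valuations $v^{\circ}$ and $v^{\bullet}$ with $v^\circ(\varphi)<1$ and
$v^\bullet(\alpha)\ge\overline{\Diamond\top}$.
\item A {\em task} for each $\theta=\Box\psi\in\Theta$ with $\bar\theta<1$ and each
$\theta=\Diamond\psi\in\Theta$ with $\bar\theta>0$. It is of one of the following
two kinds.
\end{itemize}
An {\em upper task} is a tuple $(\rho,i,j,v,u)$ with $1\le i\le j\le m$, where either
\begin{itemize}
\item[(a)] $\rho$ is $\psi\leftrightarrow\theta$ and $c_i>\bar\theta$, or
\item[(b)] $\theta=\Diamond\psi$, $\rho$ is $\psi$ and $c_i=\bar\theta$.
\end{itemize}
The valuation $v$ satisfies $v(\alpha\wedge\rho)\ge c_i$. The valuation $u$ is
present only if $j>i$, and satisfies $u(\alpha)\ge c_j$ and $c_{i-1}<u(\rho)<c_i$.

A {\em lower task}, allowed only for $\theta=\Box\psi$, is a tuple $(\psi,i,j,u)$
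with $c_i=\bar\theta$ and $i<j\le m$, where the valuation $u$ satisfies
$u(\alpha)\ge c_j$ and $c_i<u(\psi)<c_{i+1}$.
\end{definition}

The {\em diagram of the certificate} has length $m$ and the following clauses.
\begin{itemize}
\item $(i,\mathsf H)$, where $c_i=\overline{\Diamond\top}$.
\item $(i,\mathsf O)$ if $v^\circ(\alpha)=c_i$, and $(i,\mathsf O')$ if
$c_{i-1}<v^\circ(\alpha)<c_i$.
\item $(i,\omega,j)$ for each lower task $(\psi,i,j,u)$.
\item For $1\le i\le j\le m$, take the upper tasks $(\rho,i,j',v,u)$ with
$j'\le j$, and divide them into {\em groups} according to their valuation $v$.
Suppose there are $k\ge1$ groups. If in some group all the formulas $\rho$ satisfy
$v^\circ(\rho)\ge c_i$, include $(i,2k-1,j)$. Otherwise include $(i,2k,j)$.
\end{itemize}

We say that $\theta=\Box\psi$ or $\theta=\Diamond\psi$ is {\em attained} in a
pointed model if $e(w,\psi)=\val\theta<\pi(w)$ for some $w$.

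\begin{lemma}[Truth-lemma]\label{truth}
For every $\varphi$ there is a finite set $\Phi$ of formulas for which the
following two claims hold.

\medskip\noindent{\bf Claim 1.} If a pointed frame realizes the diagram of a
certificate for $\varphi$, then $\varphi$ is not valid in it.

\medskip\noindent{\bf Claim 2.} Let $M$ be a pointed model with $e(o,\varphi)<1$.
Then $\varphi$ has a certificate of length at most $2|\Theta|+1$, with diagram $D$,
such that $M$ passes an instance of $T_D$ obtained by substituting members of
$\Phi$ for the variables. If every $\Box\psi\in\Theta$ with $\val{\Box\psi}<1$ is
attained in $M$, then $D$ can be chosen without clauses of weight $\omega$.
\end{lemma}

\begin{proof2} See Appendix. \end{proof2}

In Claim 2 the frame of $M$ realizes $D$: evaluate each variable as the formula
substituted for it, and apply Lemma~\ref{express}. Since truncations preserve
validity, we obtain:
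\begin{equation}\label{criterion}
\varphi\notin L(\cK)\quad\mbox{iff}\quad
\mbox{some certificate for $\varphi$ has a $\cK$-realizable diagram.}
\end{equation}
The certificate can always be taken of length at most $2|\Theta|+1$.

\begin{theorem}[Finite axiomatizability]\label{axiom}
For every non-empty class $\cK$ of pointed frames there is a formula $\chi$ such
that $L(\cK)$ is the closure under modus ponens of the theorems of $\KG$ and the
substitution instances of $\chi$. In particular, every Kripke complete normal
extension of $\KG$ is finitely axiomatizable, and there are only countably many.
\end{theorem}

\begin{proof2}
Take $\mathcal D$ from Lemma~\ref{obstruction} and let $\chi$ be the conjunction
of the $\chi_{D_0}$ with $D_0\in\mathcal D$. By Lemma~\ref{express},
$\chi\in L(\cK)$. This gives soundness, as $L(\cK)$ contains $\KG$ and is closed
under substitution and modus ponens.

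Conversely, let $\varphi\in L(\cK)$ and take $\Phi$ from Lemma~\ref{truth}. Let
$\Psi$ be the finite set of all instances of the $\chi_{D_0}$, $D_0\in\mathcal D$,
by members of $\Phi$. Consider any pointed model $M$ with $e(o,\varphi)<1$, and let
$D$ be given by Claim 2. By (\ref{criterion}), $D$ is not $\cK$-realizable, so it
has a reduct $D_0\in\mathcal D$. Then $M$ passes an instance of $T_{D_0}$ by
members of $\Phi$. Hence some member of $\Psi$ has value less than $1$ at $o$. By
Lemma~\ref{tests}(ii), $\bigwedge\Psi\to\varphi$ is a theorem of $\KG$, and so
$\varphi$ is derivable.

The last assertion follows by Lemma~\ref{pointed}. The logic of the empty class
is axiomatized by $\bot$.
\end{proof2}

\begin{theorem}[Complexity]\label{conp}
For every non-empty class $\cK$ of pointed frames, $L(\cK)$ is coNP-complete.
\end{theorem}

\begin{proof2}
A certificate of length at most $2|\Theta|+1$ has at most $2|\Theta|+2$
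valuations. So it involves $N=O(|\varphi|^2)$ real numbers. Both the conditions of
Definition~\ref{cert} and the diagram depend only on the order of these numbers,
which include $0$ and $1$. We may therefore take them in $\{0,1/N,\dots,1\}$. By
(\ref{criterion}) and Lemma~\ref{obstruction}, the complement of $L(\cK)$ is in NP.
For hardness, a non-modal formula $\xi$ is a classical tautology iff
$\neg\neg\xi\in L(\cK)$.
\end{proof2}

\begin{theorem}[Classification]\label{classif}
For non-empty classes $\cK,\cK'$ of pointed frames, $L(\cK)\subseteq L(\cK')$ iff
$\Sp(\cK')\subseteq\Sp(\cK)$.
\end{theorem}

\begin{proof2}
Suppose $\Sp(\cK')\subseteq\Sp(\cK)$. Taking full descriptions, we see that every
$\cK'$-realizable diagram is $\cK$-realizable. So $L(\cK)\subseteq L(\cK')$ by
(\ref{criterion}).

Conversely, suppose $L(\cK)\subseteq L(\cK')$. Let $\mathbf u$ be a description of
a truncation $F=\langle W,\pi,o\rangle$ of a member of $\cK'$. We must show that
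$\mathbf u\in\Sp(\cK)$. Put $h=\sup\pi$. Enlarging $\mathbf u$, we may assume that
$h$ is a point of the scale and that its letter contains $\mathsf H$. (If $h$ has to
be inserted in a crowded interval, the $\#$ is put before it.) All later letters
are then of the form $(0,X)$.

Delete the letters of the points in $(h,1)$, and write the resulting description
$\mathbf u'$ as in (\ref{shape}). Its scale has $c_{m-1}\le h$. Let $D$ have the
clauses $(i,\lambda)$ for $\lambda\in X_i\setminus\{\mathsf Z,\mathsf E\}$,
$(i,b_i,i)$ for $b_i>0$, and $(i-1,\omega,i)$ for $x_i=\#$. A pointed frame realizes
$D$ iff $\mathbf u'$ is a description of it. By Lemma~\ref{express}(ii), $\chi_D$ is
not in $L(\cK')$, hence not in $L(\cK)$. By Lemma~\ref{express}(i), $\mathbf u'$
describes a truncation $F'$ of a member of $\cK$.

If any letters were deleted, then $\mathsf H\in X_{m-1}$. So in $F'$ the labels
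$\mathsf H,\mathsf O,\mathsf O'$ are true at all points strictly between the last two
points of the scale. The deleted letters can be restored there, and $\mathbf u$
describes $F'$.
\end{proof2}

\section{Examples and incomplete extensions}

\begin{example}
On the positive integers let $\pi_\uparrow(n)=1-1/n$ and $\pi_\downarrow(n)=1/n$.
In truncations of $\pi_\uparrow$ every crowded interval ends at $1$. In truncations
of $\pi_\downarrow$ every crowded interval starts at $0$. So the word
$(1,\emptyset)\#$ belongs only to the first spectrum, and
$\#(1,\emptyset)(1,\emptyset)$ only to the second. The two logics are incomparable.
\end{example}

We can now say when a single distribution suffices for the completeness theorem of
\cite{BEGR}.

\begin{corollary}
The logic of a normalized distribution $\pi$ is $\KDG$ iff $\pi$ takes the value
$0$ and, for every $n$, there are $0<t_1<\dots<t_n\le1$ such that each
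$(t_k,t_{k+1}]$ is crowded and at least $n$ worlds lie in each interval $(s,t_k]$
with $s<t_k$.
\end{corollary}

\begin{proof2}
Assume the condition, and let $\varphi$ be a non-theorem of $\KDG$. By
Proposition~\ref{base} and Claim 2, $\varphi$ has a certificate whose diagram $D$, of
length $m$, is realized in a normalized frame. So $D$ contains neither
$(0,\mathsf O')$ nor any $(i,\mathsf H)$ with $i<m$. Take $n$ greater than $m$ and
than the finite weights of $D$, and take $o$ with $\pi(o)=0$. The truncation at
$t_{m+1}$ realizes $D$ on the scale $c_i=t_{i+1}/t_{m+1}$, $1\le i\le m$. So
$\varphi$ is not valid for $\pi$.

Conversely, the identity distribution on $[0,1]$ meets the condition, and its
spectrum contains the words $(0,\{\mathsf Z,\mathsf O\})\,(\#\,(2n,\emptyset))^{n+1}$.
By Theorem~\ref{classif}, so does the spectrum of any $\pi$ with logic $\KDG$. The
first letter provides a zero of $\pi$. The next $n$ pairs correspond to points
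below the truncation level, which provide $t_1,\dots,t_n$.
\end{proof2}

For instance, every continuous $\pi:\mathbb R\to[0,1]$ taking the values $0$ and
$1$, such as a triangular fuzzy number, has logic $\KDG$. For finite frames the
axiom of Theorem~\ref{axiom} can be taken to be the one-variable form of Casari's
formula:
\[
(Cas)\qquad \Box((\psi\to\Box\psi)\to\Box\psi)\to\Box\psi .
\]

\begin{corollary}
The logic of the finite transitive and euclidean frames is $\KG+(Cas)$. The logic
of the serial ones among them is $\KDG+(Cas)$.
\end{corollary}

\begin{proof2}
Let $c=\val{\Box\psi}<1$ in a pointed model. The formula
$(\psi\to\Box\psi)\to\Box\psi$ has value $c$ where $e(w,\psi)\le c$, and $1$
elsewhere. So $(Cas)$ has value $1$ iff $\Box\psi$ is attained. This always happens
in finite models, which gives soundness.

If $\varphi$ is not derivable, Lemma~\ref{tests}(ii) gives a pointed model,
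normalized in the serial case, with $e(o,\varphi)<1$ and with $(Cas)$ of value $1$
for all $\Box\psi\in\Theta$. By Claim 2 its frame realizes, on some scale, the
diagram $D$ of a certificate with no clause of weight $\omega$. Put $h=\sup\pi$.
Then $c_i\le h$ for the clauses $(i,b,j)$, $c_i\ge h$ for $(i,\mathsf H)$, and
$c_i>0$ for $(i,\mathsf O')$. Form a finite frame with a distinguished world of
degree $0$ and sufficiently many worlds of degree $c_i$ for each $c_i\in(0,h]$. It
realizes $D$, and it is normalized if $h=1$. By Claim 1 it refutes $\varphi$.
\end{proof2}

Finally, Theorems~\ref{axiom} and~\ref{conp} do not extend to all normal extensions.

\begin{proposition}\label{continuum}
There are continuum many normal extensions of $\KDG$ whose non-modal fragment is
G\"odel logic. All but countably many of them are Kripke incomplete, undecidable
and not finitely axiomatizable.
\end{proposition}

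\begin{proof2}
For $N\ge4$, write the truth value $a/N$ as the integer $a$. Take worlds
$z,w_0,\dots,w_{N-3}$, with $\pi(z)=\pi(w_{N-3})=N$ and $\pi(w_a)=a+2$ for $a<N-3$.
Let $A_N$ be the set of maps $f$ from worlds to $\{0,\dots,N\}$ such that
$f(w_a)\equiv_a f(z)$ for all $a$. It is closed under the G\"odel operations. It
contains the constant maps, so it is also closed under $\Box$ and $\Diamond$. Hence
the formulas that are true at all worlds whenever the variables are interpreted in
$A_N$ form a normal extension $L_N$ of $\KDG$.

For $n\ge4$ define $\gamma_0,\dots,\gamma_n$ as for diagrams of length $n$. Let
$T_n$ consist of $\gamma_0<\dots<\gamma_n$ and of
\[
\gamma_j\le\Diamond p_i,\qquad \gamma_j\le\Diamond(p_i\to\gamma_i)
\]
for the pairs $(i,j)=(i,i+2)$ with $0\le i<n-3$, and for $(i,j)=(n-3,n)$. We claim
that $\chi_{T_n}\notin L_N$ iff $n=N$. For $n=N$ the test is passed if $r_i$ is the
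constant $i$, and $p_i$ is $i$ at $w_i$ and $N$ elsewhere.

Conversely, suppose $\chi_{T_n}$ fails under an interpretation in $A_N$. Then the
truncation at some integer $t$ passes $T_n$. The integers
$c_i=\min(\val{\gamma_i},t)$ increase strictly from $c_0=0$. For each listed pair
$(i,j)$ there are two worlds of degree at least $c_j$, with $p_i$ greater than $c_i$
at one and at most $c_i$ at the other. At one of them the value of $p_i$ is not
$\equiv_{c_i+1}$-equivalent to its value at $z$. That world is some $w_a$ with
\[
a\le c_i<c_j\le\pi(w_a).
\]
For the pair $(n-3,n)$ this forces $a=c_{n-3}=N-3$. For $i<n-3$ it then gives
$a<N-3$, so $c_{i+2}\le c_i+2$ and $c_{i+1}=c_i+1$. Thus $c_{n-3}=n-3$, and $n=N$.

It follows that the logics $\bigcap_{N\in I}L_N$, for infinite
$I\subseteq\{4,5,\dots\}$, are pairwise distinct. Their non-modal fragment is
G\"odel logic, because they involve arbitrarily long finite chains. The last
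assertion follows by counting, using Theorem~\ref{axiom}.
\end{proof2}

\section{Conclusions}

Over the standard G\"odel algebra, the modal logic of a class of possibility
distributions records exactly its spectrum. For every non-empty class this logic
is finitely axiomatizable and coNP-complete. Thus these two classical properties
of the extensions of $K45$ survive for all consistent Kripke complete extensions
of $\KG$, although they fail for normal extensions in general.

We leave two questions open. First, our proof obtains the axiom and the algorithm
from a finite decomposition of the spectrum, whose existence is shown
non-constructively. It would be useful to compute it from natural presentations of
a distribution. Second, the logics of Proposition~\ref{continuum} use many
different degrees of possibility. We do not know whether the logic of crisp
distributions has a normal extension that is not finitely axiomatizable.

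\section*{Appendix}

\noindent{\bf Proof of Lemma~\ref{express}}

\begin{proof2}
i) The values $c_i=\val{\gamma_i}$ form a scale. The label clauses hold on it,
since $\val{\Box p}=1$ implies $\pi(o)\le e(o,p)$.

Consider $(i,\omega,j)$ and let $Y=\{w\mid e(w,p)<\pi(w)\}$. By $(L1)$ the infimum of
$p$ on $Y$ is $c_i<1$. For $w\in Y$ we have $\pi(w)>c_i$, so $e(w,p)>c_i$ by $(L2)$.
Thus the infimum is not a minimum, and $Y$ is infinite. By $(L3)$ the worlds of $Y$
lie in $(c_i,c_j]$.

Consider $(i,b,j)$ and let $k=\lceil b/2\rceil$. We may assume that $(c_i,c_j]$ is
not crowded and that $\mu(c_i)$ is finite. Choose $x$ with
$\val{\Diamond d}\le x<c_i$ such that $(x,c_j]$ is not crowded. By $(U3)$, only
finitely many worlds satisfy $\min(\pi(w),e(w,q_s))>x$. So by $(U1)$ there is a world
$w_s$ with $\min(\pi(w_s),e(w_s,q_s))\ge c_i$. By $(U2)$, $\pi(w_s)=c_i$. The worlds
$w_1,\dots,w_k$ are distinct by $(U1)$. If $b$ is even, they differ from $o$ by
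$(U4)$. Hence $\mu(c_i)\ge b$.

The assertion about $\chi_D$ now follows from Lemma~\ref{tests}(i).

ii) We define an evaluation passing $T_D$. Let $r_i$ be constantly $c_i$. Since
$c_{m-1}\le\sup\pi$, we get $\val{\gamma_i}=c_i$. For the clauses with $\mathsf O$ or
$\mathsf O'$, put $e(w,p)=\pi(w)$.

For $(i,\omega,j)$, take distinct worlds $w_1,w_2,\dots$ in $(c_i,c_j]$. At $w_n$ give
$p$ a value strictly between $c_i$ and $\min(\pi(w_n),c_i+1/n)$. Elsewhere give it
value $1$.

For $(i,b,j)$, let $d$ be constantly $0$ and put $k=\lceil b/2\rceil$. Suppose first
that $(c_i,c_j]$ is crowded or $\mu(c_i)=\infty$. Then there are $k$ disjoint
sequences $(w^s_n)_{n\ge1}$ of distinct worlds, with $\pi(w^s_n)\le c_j$ and
$\min(\pi(w^s_n),c_i)$ tending to $c_i$. Put $e(w^s_n,q_s)=c_i(1-1/n)$. Otherwise
there are distinct worlds $w_1,\dots,w_k$ of degree $c_i$, all different from $o$ if
$b$ is even. Put $e(w_s,q_s)=c_i$. In both cases let $q_s$ be $0$ at the remaining
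worlds. All the inequalities of $T_D$ hold.
\end{proof2}

\medskip\noindent{\bf Proof of Lemma~\ref{obstruction}}

\begin{proof2}
We use the following form of Higman's theorem \cite{Higman}, due to Jullien for
finite alphabets and to Kabil and Pouzet in general \cite{KP}; see also
\cite{GHKKS}. {\em A set of words over a well-quasi-ordered alphabet that is
downward closed under embedding is a finite union of products $P=A_1\cdots A_r$.
Each factor $A_s$ is $\Gamma_s^*$ or $\Gamma_s\cup\{\varepsilon\}$, where $\Gamma_s$ is
a downward closed set of letters and $\varepsilon$ is the empty word.}

Our alphabet $\Sigma$ is well-quasi-ordered. Fix such a decomposition of $\Sp(\cK)$,
and call the factors $\Gamma_s^*$ {\em starred}. Distributing products over unions,
we may assume that an unstarred factor with $\#\in\Gamma_s$ has $\Gamma_s=\{\#\}$.

\smallskip\noindent{\em Placements.}
Let $D$ have length $m$, and let $P=A_1\cdots A_r$ be one of the products. Let $X_i$
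be the set of labels $\lambda$ with $(i,\lambda)\in D$, together with $\mathsf Z$ if
$i=0$ and $\mathsf E$ if $i=m$. Suppose that numbers $f(j)\in\{1,\dots,r\}$ are given
for all $j>i$, and let $1\le s\le r$.

A clause $(i,b,j)$, of finite or infinite weight, is {\em discharged at $s$} if
$j>i$ and $\#\in\Gamma_{s'}$ for some $s'$ with $s\le s'\le f(j)$. Let $b_i$ be the
largest weight of a clause with first index $i$ that is not discharged at $s$, or
$0$ if there is none. We say that $s$ {\em accepts} $i$ if $b_i\ne\omega$ and
$(b_i,X_i)\in\Gamma_s$. Acceptance is preserved if the values $f(j)$ are increased or
if clauses are deleted.

A {\em placement} of $D$ in $P$ is a non-decreasing map
$f:\{0,\dots,m\}\to\{1,\dots,r\}$ such that $f(i)$ accepts $i$ for every $i$, and
$f(i)=f(i+1)$ only if $A_{f(i)}$ is starred. We claim that $D$ is $\cK$-realizable
iff it has a placement in one of the products.

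If $D$ is $\cK$-realizable, the full description of a realization belongs to some
$P$. Factor it accordingly, and let $f(i)$ be the number of the factor containing
the letter of $c_i$. If a clause $(i,b,j)$ is not discharged at $f(i)$, then no $\#$
occurs between the letters of $c_i$ and $c_j$. So $(c_i,c_j]$ is not crowded, $b$ is
finite and $\mu(c_i)\ge b$. Thus $(b_i,X_i)$ is below the letter of $c_i$, and $f$ is
a placement.

Conversely, given a placement, form the word (\ref{shape}) from the pairs
$(b_i,X_i)$. Put $x_i=\#$ iff $\#\in\Gamma_s$ for some $s$ with
$f(i-1)\le s\le f(i)$. An unstarred factor containing $\#$ accepts no index, so it is
used for at most one $x_i$. The word therefore belongs to $P$, and hence describes a
truncation of a member of $\cK$. On the corresponding scale every discharged clause
holds because its interval is crowded. The other clauses hold by the choice of
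$b_i$ and $X_i$. This proves the claim.

\smallskip\noindent{\em A greedy procedure.}
Define $f(m),f(m-1),\dots,f(0)$ in turn. The candidates for $f(m)$ are all $s\le r$.
For $i<m$ the candidates are the $s<f(i+1)$, together with $f(i+1)$ if that factor is
starred. Try the candidates in decreasing order, and let $f(i)$ be the first that
accepts $i$. If there is none, the procedure fails.

If the procedure succeeds, it yields a placement. Conversely, let $f'$ be a
placement, and suppose $f(j)\ge f'(j)$ for all $j>i$. Then $f'(i)$ is a candidate for
$f(i)$, and it accepts $i$ with respect to $f$. So $f(i)$ is defined and
$f(i)\ge f'(i)$. By induction the procedure succeeds.

For each $\Gamma_s$ and $X$, the set $\{b\mid(b,X)\in\Gamma_s\}$ is an initial segment
of $\mathbb N$. Only finitely many such sets occur in the decomposition. So the
procedure needs only a fixed finite table, and it runs in polynomial time. Choose an
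odd number $B$ lying outside all those segments that are finite. Replacing the finite
weights greater than $B$ by $B$ does not affect acceptance.

\smallskip\noindent{\em Small reducts.}
Suppose $D$ is not $\cK$-realizable, so that the procedure fails in every product.
Once a candidate $s$ has been rejected, all later candidates are smaller than $s$.
So a run in $A_1\cdots A_r$ has at most $r$ rejections. A rejection at index $i$ is
caused by at most four clauses: the label clauses at $i$, and one undischarged clause
of largest weight.

Keep only these clauses, for all rejections in all products, without changing $m$.
Every rejection and every acceptance in these runs is preserved, so all runs still
fail. At most $N$ clauses remain, where $N$ is four times the total number of
factors in the decomposition. Now lower the finite weights greater than $B$ to $B$.
Finally, delete the unused indices other than $0$ and $m$. The result is still not
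$\cK$-realizable, because arbitrary extra points can be inserted in a scale.

So we may take for $\mathcal D$ the set of diagrams that are not $\cK$-realizable,
have length at most $2N+1$, and have all finite weights at most $B$.
\end{proof2}

\medskip\noindent{\bf Proof of Claim 1 from Lemma~\ref{truth}}

\begin{proof2}
Increasing bijections of $[0,1]$ are automorphisms of the G\"odel algebra. Applying
one to the certificate, we may assume that $F=\langle W,\pi,o\rangle$ realizes the
diagram on the scale of the certificate. Call an increasing bijection that fixes
every $c_i$ a {\em shift}. A shift can move a point of $(c_{i-1},c_i)$ to any other
point of that interval.

We will assign to each world $w$ a valuation $v_w$, obtained by composing a
valuation of the certificate with a shift, so that:
\begin{enumerate}
\item $\pi(w)\le v_w(\alpha)$ for all $w$, and $v_o(\varphi)<1$;
\item $\sup_w\min(\pi(w),v_w(\rho))\ge c_i$ for each upper task $(\rho,i,j,v,u)$;
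\item $\inf_w\{\pi(w)\Rightarrow v_w(\psi)\}\le c_i$ for each lower task
$(\psi,i,j,u)$.
\end{enumerate}

\noindent{\em The distinguished world.}
By the clause with $\mathsf O$ or $\mathsf O'$, there is a shift $g$ with
$\pi(o)\le g(v^\circ(\alpha))$. Put $v_o=g\circ v^\circ$.

\smallskip\noindent{\em Tasks served by one world.}
For $i\ge1$ let $j_i$ be the largest $j\ge i$ such that $(c_i,c_j]$ is not crowded.
Call an upper task $(\rho,i,j,v,u)$ {\em near} if $j\le j_i$, and {\em far} otherwise.
Suppose that the near tasks with first index $i$ form $k\ge1$ groups and that
$\mu(c_i)$ is finite. The clause $(i,b,j_i)$ gives $\mu(c_i)\ge b\ge2k-1$.

If there are $k$ worlds of degree $c_i$ other than $o$, assign to them the valuations
$v$ of the $k$ groups. Otherwise $b=2k-1$, $\pi(o)=c_i$, and there are $k-1$ other
worlds of degree $c_i$. Since $b$ is odd, in one group all formulas satisfy
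$v^\circ(\rho)\ge c_i$, and hence $v_o(\rho)\ge c_i$. Assign the valuations of the other
$k-1$ groups to the other worlds. In both cases condition 2 holds for these tasks.
Different indices $i$ use different worlds, and only finitely many worlds have been
used.

\smallskip\noindent{\em Tasks served by a sequence.}
For each remaining task choose a sequence $(w_n)$ of distinct worlds as follows. For
a near task we have $\mu(c_i)=\infty$, and we take degrees that are at most $c_i$ and
tend to $c_i$. For a far task or a lower task the interval $(c_i,c_j]$ is crowded, and
we take worlds in it. There are finitely many tasks. Passing to subsequences, we may
assume that the sequences are pairwise disjoint and avoid the worlds already used.
\begin{itemize}
\item For a near task, put $v_{w_n}=v$.
\item For a far task, put $v_{w_n}=g_n\circ u$, with shifts $g_n$ such that
$g_n(u(\rho))$ tends to $c_i$.
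\item For a lower task, put $v_{w_n}=g_n\circ u$, with shifts $g_n$ such that
$g_n(u(\psi))<\min(\pi(w_n),c_i+1/n)$.
\end{itemize}
Assign $v^\bullet$ to all other worlds. Conditions 2 and 3 now hold. Condition 1
holds by the bounds on $\alpha$ in Definition~\ref{cert} and, for the worlds carrying
$v^\bullet$, by the clause with $\mathsf H$.

\smallskip\noindent{\em The evaluation.}
Put $e(w,p)=v_w(p)$ for the variables of $\varphi$. We show by induction that
$e(w,\xi)=v_w(\xi)$ for all subformulas $\xi$ of $\varphi$. It suffices to prove
$\val\theta=\bar\theta$ for $\theta=\Box\psi$ or $\Diamond\psi$, assuming the assertion
for $\psi$.

Condition 1 gives $\val{\Box\psi}\ge\overline{\Box\psi}$ and
$\val{\Diamond\psi}\le\overline{\Diamond\psi}$, respectively. If $\theta$ has no task,
the opposite inequality is trivial. For a lower task it is condition 3, and for an
upper task of form (b) it is condition 2. For an upper task of form (a), condition 2
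gives a world $w$ with $\pi(w)>\bar\theta$ and
$v_w(\psi\leftrightarrow\theta)>\bar\theta$. A G\"odel equivalence between two distinct
values is their minimum. So $v_w(\psi)=\bar\theta<\pi(w)$, which gives the opposite
inequality for both modalities.

Thus $e(o,\varphi)=v_o(\varphi)<1$.
\end{proof2}

\medskip\noindent{\bf Proof of Claim 2 from Lemma~\ref{truth}}

\begin{proof2}
Let $C$ consist of $\bot$, $\top$, and the formulas $\theta$ and
$\Diamond(\psi\leftrightarrow\theta)$ for each $\theta=\Box\psi$ or $\Diamond\psi$ in
$\Theta$. Their values in $M$ form a scale $c_0,\dots,c_m$ with $m\le2|\Theta|+1$.
Choose $\kappa_i\in C$ with $\val{\kappa_i}=c_i$, and put $\bar\theta=\val\theta$.

A modal formula with value less than $1$ has value at most $\sup\pi$. So
$\val{\Diamond\kappa_i}=c_i$ for $i<m$. We substitute $\kappa_i$ for $r_i$, and then
each $\gamma_i$ has value $c_i$.

\smallskip\noindent{\em Raising a world.}
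Let $w$ be a world, and let $c_{j-1}\le x<c_j$ with $x<\pi(w)$. Let $\ell$ be the
endomorphism of the G\"odel algebra that fixes $[0,x]$ and sends $(x,1]$ to $1$.
Define a valuation $e_w^x$ by $e_w^x(p)=\ell(e(w,p))$ on variables and
$e_w^x(\theta)=\bar\theta$ on $\Theta$.

No $\bar\theta$ lies in $(x,c_j)$. So $\tau_{c_j}\circ e_w^x$ and
$\tau_{c_j}\circ\ell\circ e(w,\cdot)$ agree on the atoms, and hence on all their
propositional combinations $\xi$. Therefore
\begin{equation}\label{raise}
e_w^x(\xi)=e(w,\xi)\ \mbox{ if }e(w,\xi)\le x,\qquad
e_w^x(\xi)\ge c_j\ \mbox{ otherwise.}
\end{equation}
In particular $e_w^x(\alpha)\ge c_j$, because $e(w,\alpha)\ge\pi(w)>x$.

Put $v^\circ=e(o,\cdot)$. If $\sup\pi=0$, put $v^\bullet=v^\circ$. Otherwise
$\sup\pi=c_j$ for some $j\ge1$, and we put $v^\bullet=e_w^{c_{j-1}}$ for any $w$ with
$\pi(w)>c_{j-1}$. The inequality for the clause with $\mathsf H$ holds. Those for the
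clause with $\mathsf O$ or $\mathsf O'$ hold when $\alpha$ is substituted for $p$.

\smallskip\noindent{\em Lower tasks.}
Let $\theta=\Box\psi$ have value $c_i<1$ and not be attained. Put
\[
Y=\{w\mid e(w,\psi)<\min(\pi(w),c_{i+1})\}.
\]
On $Y$ the values of $\psi$ are greater than $c_i$ and have infimum $c_i$. Let $j$ be
least such that $\pi\le c_j$ on $Y$. Then $j>i$. Choose $w\in Y$ with
$\pi(w)>c_{j-1}$, and put $u=e_w^x$ for $x=\max(c_{j-1},e(w,\psi))$. By (\ref{raise}),
$(\psi,i,j,u)$ is a lower task for $\theta$. These will be the only lower tasks, which
proves the last sentence of the claim.

In the inequalities for $(i,\omega,j)$ substitute $\kappa_{i+1}\to\psi$ for $p$. Its
value is less than $\pi(w)$ exactly on $Y$, where it agrees with $\psi$. This gives
$(L1)$ and $(L3)$. If its value at $w$ is at most $c_i$, then $w\notin Y$, and so
$\pi(w)\le c_i$. This is $(L2)$.

\smallskip\noindent{\em Upper tasks.}
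Consider any other $\theta$ that needs a task. If $\theta$ is attained, let $\rho$ be
$\psi\leftrightarrow\theta$; then $\val{\Diamond\rho}>\bar\theta$. If not, then
$\theta=\Diamond\psi$, and we let $\rho$ be $\psi$. In both cases
$\val{\Diamond\rho}=c_i$ for some $i\ge1$, and for all $w$
\begin{equation}\label{cap}
e(w,\rho)\ge c_i\quad\mbox{implies}\quad\pi(w)\le c_i .
\end{equation}
In the first case this is because $e(w,\rho)>\bar\theta$ forces $e(w,\rho)=1$. In the
second case a counterexample would satisfy $e(w,\psi)=c_i<\pi(w)$, so $\theta$ would
be attained.

Let $j\ge i$ be least such that, for all $w$,
\begin{equation}\label{reach}
e(w,\rho)>c_{i-1}\quad\mbox{implies}\quad\pi(w)\le c_j .
\end{equation}
If $j>i$, choose $w$ with $e(w,\rho)>c_{i-1}$ and $\pi(w)>c_{j-1}\ge c_i$. By
(\ref{cap}), $e(w,\rho)<c_i$. By (\ref{raise}), $u=e_w^{c_{j-1}}$ is as required in an
upper task.

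It remains to choose $v$. Let $Q_i$ be the set of all the formulas $\rho$ just
introduced with $\val{\Diamond\rho}=c_i$. For a world $w$ put
\[
S_i(w)=\{\rho'\in Q_i\mid e(w,\rho')>c_{i-1}\}.
\]
There are finitely many such sets. So for each task under construction we can choose
$S\subseteq Q_i$ with
\begin{equation}\label{piece}
\sup\{\min(\pi(w),e(w,\rho))\mid S_i(w)=S\}=c_i .
\end{equation}
Then $\rho\in S$, and some world $w$ has $S_i(w)=S$ and $\pi(w)>c_{i-1}$. Fix one such
world for each pair $(i,S)$, and put $v=e_w^{c_{i-1}}$. By (\ref{raise}),
$v(\alpha\wedge\rho)\ge c_i$. This completes the certificate. Tasks with the same $i$
and $S$ have the same $v$, so tasks in different groups have different sets $S$.

\smallskip\noindent{\em The clauses of finite weight.}
For an upper task with data $\rho,i,S$ define
\[
\hat\rho=\rho\ \wedge\bigwedge_{\rho'\in S}((\rho'\to\kappa_{i-1})\to\kappa_{i-1})
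\ \wedge\bigwedge_{\rho'\in Q_i\setminus S}(\rho'\to\kappa_{i-1}).
\]
Then $e(w,\hat\rho)=e(w,\rho)$ if $S_i(w)=S$, and
$e(w,\hat\rho)=\min(e(w,\rho),c_{i-1})$ otherwise.

Let $(i,b,j)$ be a clause of the diagram arising from $k=\lceil b/2\rceil$ groups.
Choose one task from each group. If $b$ is even, choose it with $e(o,\rho)<c_i$; this
is possible by the definition of $b$. Substitute the resulting formulas $\hat\rho$
for $q_1,\dots,q_k$, and $\kappa_{i-1}$ for $d$. Then $\Diamond d$ has value $c_{i-1}$.
Now $(U1)$ follows from (\ref{piece}) and the fact that the chosen sets $S$ are
distinct. $(U2)$ follows from (\ref{cap}). $(U3)$ follows from (\ref{reach}), since the
chosen tasks have second index at most $j$. $(U4)$ holds by the choice of the tasks.

Thus $M$ passes an instance of $T_D$. Every substituted formula is $\alpha$, a member
of $C$, a formula $\kappa\to\psi$ with $\kappa\in C$ and $\Box\psi\in\Theta$, or a
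formula $\hat\rho$. The last are determined by a member of $C$ and by a member and two
subsets of the finite set of possible formulas $\rho$. So all the substituted formulas
belong to a finite set $\Phi$ that depends only on $\varphi$.
\end{proof2}

\end{document}
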